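# On the Width and Depth of ReLU Networks for the Gambler's Problem

Claude

*Autonomous unpublished manuscript*

## 1 The Gambler's Problem with ReLU Approximation

In the Gambler's problem of Sutton and Barto [SB18], a player with capital $s\in(0,1)$ stakes an amount $0<u\le\min(s,1-s)$. The stake is lost with probability $p$, and otherwise the same amount is won. Play ends at $0$ or $1$, and reaching $1$ after $T$ rounds pays $\gamma^T$. Throughout, $1/2<p<1$ and $0<\gamma\le1$. Put $a=\gamma(1-p)$ and $b=\gamma p$. By the digit formula in [GP19, Theorem 1], the optimal value function satisfies $v(0)=0$, $v(1)=1$ and

$$v(s/2)=a\,v(s),\qquad v((1+s)/2)=a+b\,v(s)\qquad(0\le s<1).\tag{1}$$

The underlying optimality of bold play is due to [DS65] and, with discounting, [Klu77]. The function $v$ is nondecreasing, and it is continuous exactly when $\gamma=1$.

It is argued in [GP19] that the fractal shape of $v$ prevents neural networks from approximating it to arbitrary precision. The expanded treatment [WLLC20] gives two $L^1$ lower bounds: order $1/N$ for $N$ equal bins, and order $1/\Lambda$ for $\Lambda$-Lipschitz functions when $\gamma<1$. We determine how far such lower bounds can be pushed. This section treats networks and bins, and Section 2 treats Lipschitz functions.

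A *network of width $W$ and depth $L$* has one input, $L$ hidden layers of at most $W$ neurons with activation $t_+=\max(t,0)$, and an affine output. Weights and biases are arbitrary real numbers, and there are no skip connections. Let $E(W,L)$ be the infimum of $\|v-f\|_r$ over such networks, the norm being that of $L^r[0,1]$. We allow $1\le r\le\infty$, but **require $\gamma=1$ when $r=\infty$**, since a jump cannot be approximated uniformly. Define $\sigma>0$ and $\beta$ by

$$(2^{-1/r}a)^\sigma+(2^{-1/r}b)^\sigma=1,\qquad \beta=\frac1\sigma-\frac1r .$$

Then $\beta=1$ for $r=\infty$, and Hölder's inequality gives $\beta>1$ for $r<\infty$. The positive constants $c,C$ depend only on $p,\gamma,r$.

**Theorem 1.** *Let $1\le r<\infty$, or let $r=\infty$ and $\gamma=1$. For all $W,L\ge1$:*

1. *$E(1,L)\ge c$.*
2. *$cL^{-2\beta}\le E(2,L)\le CL^{-2\beta}$.*
3. *$c\,(W+1)^{-\beta L}\le E(W,L)\le (C/W)^{\beta L}$.*
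4. *$E(W,L)\le Ce^{-cL}$ if $W\ge3$ and $r<\infty$, and also if $W\ge8$ and $r=\infty$. For $r=\infty$ we have $E(3,L)\le Ce^{-c\sqrt L}$.*

In mean error, then, width one does not converge, width two converges at an exact polynomial order, and width three converges exponentially. For wide networks, each hidden layer adds exactly $\beta$ to the exponent of $W$. Two gaps remain. Part 3 is sharp only up to a constant factor per layer, and for $r=\infty$ and $3\le W\le7$ we do not know whether the convergence is exponential in $L$.

The lower bound in part 3 uses the standard count of affine pieces [Tel16]. That count was applied to value functions in [DLY+20]. Exponential convergence at a sufficiently large fixed width is known for Takagi-type and refinable functions [DDF+22, DDD+23]. What part 3 adds is the matching exponent at every depth.

The lower bound in part 2 cannot come from counting pieces, because iterating the tent map gives $2^L$ pieces at width two. Width two is also universal for continuous functions of one variable [HS17]. Lu et al. [LPW+17] asked whether reducing the width can cost exponentially much depth. Vardi, Yehudai and Shamir [VYS22] showed that, for inputs in $\mathbb R^d$, width $d+2$ costs only a polynomial overhead. For $d=1$, the Gambler's value function shows that width $d+1$ can cost an exponential one (Corollary 9). We are not aware of an earlier separation of this kind.

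The main new tool is Claim 2, so we begin with it. A *kink* of a continuous piecewise affine function $f$ is a point of $(0,1)$ near which $f$ is not affine. The value of $f$ at a kink is a *kink value*. A network of width two can have many kinks, but they share few values.

**Claim 2.** *A network of width two and depth $L$ has at most $L(2L+1)$ kink values. A network of width one has at most two, and a network of width $W$ has at most $(W+1)^L-1$.*

*Proof.* In a network of width two, apply the $2L$ activations one at a time. Let $\Gamma_j:[0,1]\to\mathbb R^2$ be the state just before the $j$-th activation.

The image of $\Gamma_j$ lies in a union of $j$ lines. This is clear for $j=1$. An affine map sends a line into a line. The map $(z_1,z_2)\mapsto((z_1)_+,z_2)$ fixes each point or moves it to the axis $z_1=0$, so it adds at most one line. The same holds for the other coordinate.

Let $x$ be a kink of the output $f$. For some $j$, the curve $\Gamma_j$ is affine near $x$ but ceases to be so after the $j$-th activation. Say this activation acts on $z_1$. Then the first coordinate of $\Gamma_j$ vanishes at $x$ and is not constant near $x$. So $\Gamma_j$ traces a segment that crosses the axis $z_1=0$ at $\Gamma_j(x)$. This segment lies in one of the $j$ lines, and that line meets the axis only once. Hence $\Gamma_j(x)$ belongs to a set of at most $j$ points that does not depend on $x$. Since $\Gamma_j(x)$ determines $f(x)$, there are at most $\sum_{j=1}^{2L}j=L(2L+1)$ kink values.

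At width one, induction shows that each neuron is constant, then affine, then constant, where any of these parts may be absent. At width $W$, each layer cuts each existing affine piece into at most $W+1$ pieces. □

To use this, we cut the graph of $v$ into small copies of itself. A binary word $\omega$ defines a dyadic *cell* $I_\omega=[x_\omega,x_\omega+\ell_\omega)$ of length $\ell_\omega=2^{-|\omega|}$. Its *mass* $m_\omega$ is the product of a factor $a$ for each $0$ and a factor $b$ for each $1$ in $\omega$. By (1),

$$v(x_\omega+\ell_\omega y)=v(x_\omega)+m_\omega v(y)\qquad(0\le y<1).\tag{2}$$

Put $J_\omega=[v(x_\omega),v(x_\omega)+m_\omega]$. The intervals $J_{\omega0}$ and $J_{\omega1}$ lie in $J_\omega$, in this order, and do not overlap. They cover $J_\omega$ when $\gamma=1$. In particular, disjoint cells have intervals $J_\omega$ with disjoint interiors.

Call $e_\omega=m_\omega\ell_\omega^{1/r}$ the *cost* of the cell, and put $\kappa=2^{-1/r}a$. The next claim is the usual adaptive partition [BS67]. An equation like the one for $\sigma$ governs the quantization of self-similar measures [GL00].

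**Claim 3.** *For every $N\ge1$ there is a partition $\mathcal P_N$ of $[0,1)$ into $N$ cells with $\kappa N^{-1/\sigma}\le e_\omega\le\kappa^{-1}N^{-1/\sigma}$. The $\ell^r$ norm $\rho_N$ of these costs satisfies $\rho_N\le\kappa^{-1}N^{-\beta}$ and $\rho_2\le b$.*

*Proof.* Start with $[0,1)$ and split a cell of largest cost $N-1$ times. Splitting preserves $\sum e_\omega^\sigma=1$, so $\min e_\omega\le N^{-1/\sigma}\le\max e_\omega$. A child costs at least $\kappa$ times its parent, and the parent cost at least the current maximum. Thus $\min e_\omega\ge\kappa\max e_\omega$. The bounds follow. □

**Claim 4.** *If a continuous piecewise affine function $f$ has at most $n$ kink values, then $\|v-f\|_r\ge c\,(n+1)^{-\beta}$.*

*Proof.* At least $n+1$ cells of $\mathcal P_{2n+2}$ have no kink value in the interior of $J_\omega$. Fix such a cell. Write $\operatorname{clip}(t)=\min(t_+,1)$ and define

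$$h(y)=\operatorname{clip}\left(\frac{f(x_\omega+\ell_\omega y)-v(x_\omega)}{m_\omega}\right).$$

Every kink value of $h$ is $0$ or $1$. Since $0\le v\le1$, clipping does not increase the error, and (2) gives

$$\|v-f\|_{L^r(I_\omega)}\ge e_\omega\|v-h\|_r\ge e_\omega\|v-h\|_1 .$$

We bound the last norm from below by a constant.

Suppose first that $h$ is affine on $[1/4,3/4]$. The $L^1$ distance from $v$ to the affine functions on this interval is positive. Otherwise the monotone function $v$ would be affine on some cell, and hence on $[0,1)$ by (2). This contradicts $v(0)=0$, $v(1/2)=a$ and $v(1/4)=a^2\ne a/2$.

Suppose next that $h$ has a kink in $(1/4,3/4)$, and cut $[1/4,3/4]$ at all such kinks. On this interval $\delta\le v\le1-\delta$, where $\delta=\min(a^2,1-a-ab)>0$. On each piece, $h$ is affine, takes values in $[0,1]$, and equals $0$ or $1$ at an endpoint. So $h$ stays within $\delta/2$ of that endpoint value on a fraction $\delta/2$ of the piece. Therefore $\|v-h\|_1\ge\delta^2/8$.

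Combining the $n+1$ cells with Claim 3 gives $\|v-f\|_r\ge c(n+1)^{1/r-1/\sigma}$. □

We turn to the constructions. A bounded quantity can be carried through a neuron by adding a large constant and subtracting it afterwards. We do this without comment. In particular, $E(W,L)$ is nonincreasing in both arguments.

At width two, we rescale $N$ cells to a common size and draw one pattern on all of them at once. Reusing a pattern to obtain quadratically many pieces is an idea from [DDF+22], and the alternating maxima and minima are as in [HS17].

**Claim 5.** *$E(2,8N)\le2\rho_N^2$.*

*Proof.* We use two operations.

*Scanning.* Let $\varphi$ be continuous with $n$ affine pieces on $[0,y_n]$ and knots $0=y_0<\dots<y_n$. Write $\varphi(X)=\varphi(0)+\sum_{i<n}c_i(X-y_i)_+$. Given a pair $(A,X)$ with $X\in[0,y_n]$, we can compute $A+\varphi(X)$ in $n$ layers of width two. One neuron carries the partial sum. The other holds $U_i=(X-y_i)_+$, which is updated by $U_{i+1}=(U_i-y_{i+1}+y_i)_+$.

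*Folding.* For $X\in[0,2N]$, put

$$Y_1=X,\qquad Y_{2j}=\min(Y_{2j-1},2j-X),\qquad Y_{2j+1}=\max(Y_{2j},X-2j).$$

Then $Y_{2N}=\operatorname{dist}(X,2\mathbb Z)$. Each step takes one layer, in which one neuron carries $X$. So fewer than $2N$ layers give the pair $(X,\operatorname{dist}(X,2\mathbb Z))$.

Number the cells of $\mathcal P_N$ from $0$ to $N-1$, with endpoints $0=x_0<\dots<x_N=1$. Let $g$ equal $v(x_i)$ on $[x_i,x_{i+1}-\eta]$ and rise affinely to $v(x_{i+1})$ on the rest of the cell. For small $\eta$ we have $\|v-g\|_r\le2\rho_N$. Indeed, $|v-g|\le m_i$ on the flat parts. The ramps are negligible if $r<\infty$, and they obey the same bound if $\gamma=1$. Fix such a $g$, and let $\lambda\le1$ be the reciprocal of its Lipschitz constant. Since $g(0)=0$ and $g(1)=1$,

$$\lambda g(y)\le y,\qquad \lambda(1-g(y))\le1-y.\tag{3}$$

For a small $\eta'>0$, the network computes four quantities in turn.

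* $X=\Phi(x)$, where $\Phi$ maps $[x_i,x_{i+1}-\eta']$ affinely onto $[2i,2i+1]$, and $[x_{i+1}-\eta',x_{i+1}]$ affinely onto $[2i+1,2i+2]$.
* $Y=\operatorname{dist}(X,2\mathbb Z)$, retaining $X$.
* $Z=X+\lambda g(Y)-Y$.
* $f=\Psi(Z)$, where $\Psi$ is continuous and nondecreasing, maps $[2i,2i+\lambda]$ affinely onto $J_i$, is affine on $[2i+\lambda,2i+2]$, and has $\Psi(2N)=1$.

Each stage takes at most $2N$ layers.

If $X=2i+y$ with $0\le y\le1$, then $Z=2i+\lambda g(y)$, so $f=v(x_i)+m_ig(y)$. If $X=2i+2-y$, then $Z=2i+2-2y+\lambda g(y)$, which lies in $[2i+\lambda,2i+2]$ by (3). When $\gamma=1$, the function $\Psi$ equals $v(x_{i+1})$ on this whole interval.

Hence, as $\eta'\to0$, the output tends to $v(x_i)+m_ig((x-x_i)/\ell_i)$ on the $i$-th cell. The convergence is bounded and almost everywhere, and it is uniform when $\gamma=1$. By (2), the error of the limit is at most $\rho_N\|v-g\|_r$. □

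A third neuron leaves room for a stack of digits, which we store in a Cantor set as in [SS95].

**Claim 6.** *For $k\ge1$ and $r<\infty$, $E(3,6k+2)\le b^k$. For $r=\infty$, $E(3,k(k+1)/2)\le b^k$.*

*Proof.* Let $r<\infty$. Two layers of width three can carry two registers and compute $(\alpha_2+t(\alpha_1)_+)_+$, where $t$ is a constant and $\alpha_1,\alpha_2$ are affine in the registers. In particular they can compute $\operatorname{clip}(\alpha_1)=1-(1-(\alpha_1)_+)_+$.

Start from $(y,Z)=(x,0)$, fix a large $B$, and repeat $k$ times

$$d=\operatorname{clip}(B(y-1/2)+1),\qquad (y,Z)\leftarrow(2y-d,\ (Z+2d)/3).$$

Outside a set of $x$ of measure at most $k/B$, the successive values of $d$ are the binary digits $d_1,\dots,d_k$ of $x$. After each step, $Z\in[0,1/3]$ if the last digit stored is $0$, and $Z\in[2/3,1]$ if it is $1$.

Now replace $y$ by $V=0$ and repeat $k$ times

$$V\leftarrow aV+\big(a+(b-a)V-3(2/3-Z)_+\big)_+,\qquad Z\leftarrow3Z-2\operatorname{clip}(3Z-1).$$

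For $V\in[0,1]$, the first update gives $aV$ if the top digit is $0$, and $a+bV$ if it is $1$. The second update removes that digit. By (1), the final value of $V$ is $v(0.d_1\dots d_k)$, which is within $b^k$ of $v(x)$ by (2). Output $\operatorname{clip}(V)$. The depth is $2k+4k+2$, and the exceptional set contributes nothing as $B\to\infty$.

Let $r=\infty$, so that $\gamma=1$. Let $v_j$ interpolate $v$ affinely at the multiples of $2^{-j}$. Then $\|v-v_k\|_\infty\le b^k$. Put

$$D_j(x)=\operatorname{dist}(x,2^{-j}\mathbb Z),\qquad \chi_j(x)=x-(2p-1)D_j(x).$$

The map $\chi_j$ fixes the endpoints of each cell of length $2^{-j}$, is affine on its two halves, and moves its midpoint to relative position $1-p$. Thus $v_{j+1}=v_j\circ\chi_j$, and $v_k=\chi_0\circ\dots\circ\chi_{k-1}$. We have $D_0=\min(x,1-x)$ and $D_{j+1}=\min(D_j,2^{-j-1}-D_j)$. With one neuron carrying $x$, the map $\chi_j$ therefore takes $j+1$ layers of width three. □

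For wide networks, each layer must both zoom into a cell and multiply by its mass. Homogeneous coordinates do the two things in one layer.

**Claim 7.** *$E(3N+2,L)\le\rho_N^L$.*

*Proof.* For small $\eta>0$, define continuous piecewise affine functions $R,M,P$ on $[0,1]$ as follows. On the *core* $[x_\omega+\eta,x_\omega+\ell_\omega-\eta]$ of each cell of $\mathcal P_N$, set

$$(R,M,P)(x)=\big(v(x_\omega),\ m_\omega,\ m_\omega(x-x_\omega)/\ell_\omega\big).$$

At each cell endpoint $x$, set $(R,M,P)(x)=(v(x),0,0)$. Interpolate affinely on the remaining $2N$ *margins*. Then $0\le R\le1$ and $0\le P\le M\le\max m_\omega$. For bounded $h$, define

$$Sh=R+M\,h(P/M).$$

Here and below, a term $m\,h(t/m)$ means $0$ when $m=t=0$.

The three functions have common knots $0=y_0<\dots<y_{3N}=1$. If $\varphi(y)=\varphi(0)+\sum_{i<3N}c_i(y-y_i)_+$ is any of them, then

$$m\,\varphi(t/m)=\varphi(0)m+\sum_{i<3N}c_i(t-y_im)_+\qquad(0\le t\le m).$$

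So one layer of $3N+2$ neurons performs

$$(A,m,t)\mapsto(A',m',t')=\big(A+mR(t/m),\ mM(t/m),\ mP(t/m)\big).$$

This map preserves $0\le t\le m$, and $A+m\,(Sh)(t/m)=A'+m'h(t'/m')$ for every $h$. Starting from $(0,1,x)$, the first coordinate after $L$ layers is therefore $(S^L0)(x)$.

For $r<\infty$, applying (2) on the cores gives

$$\|v-Sh\|_r\le\rho_N\|v-h\|_r+(2N\eta)^{1/r}(1+\|h\|_\infty).$$

Also $\|S^j0\|_\infty\le j$, whatever the value of $\eta$.

For $r=\infty$, we have $\|Sv-Sh\|_\infty\le\rho_N\|v-h\|_\infty$. On the cores, $Sv=v$. On each margin $P/M$ is constant, so $Sv$ is the affine interpolant of $v$ there. Continuity of $v$ gives $\|v-Sv\|_\infty\to0$ as $\eta\to0$.

In both cases, iterating and letting $\eta\to0$ gives $E(3N+2,L)\le\rho_N^L\|v\|_r\le\rho_N^L$. □

*Proof of Theorem 1.* All the lower bounds follow from Claims 2 and 4. The upper bound in part 2 follows from Claims 3 and 5 with $N=\lfloor L/8\rfloor$. The upper bound in part 3 follows from Claims 3 and 7 with $N=\lfloor(W-2)/3\rfloor$. Part 4 follows from Claim 6, and from Claim 7 with $N=2$. Values of $L$ or $W$ too small for these choices are covered by $E\le1$. □

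We record some consequences.

**Corollary 8.** *Let $r<\infty$ and $\varepsilon\to0$. The least depth that achieves error $\varepsilon$ is $\Theta(\varepsilon^{-1/(2\beta)})$ at width two and $\Theta(\log(1/\varepsilon))$ at width three. The least width that achieves it at depth $L$ is $\Theta(\varepsilon^{-1/(\beta L)})$, with constants independent of $L$.*

**Corollary 9.** *Take $r=1$. For every $k\ge1$ there is a network $f_k$ of width three and depth $6k+2$, with values in $[0,1]$, such that every network of width two within $L^1$ distance $b^k$ of $f_k$ has depth at least $c\,b^{-k/(2\beta)}$.*

*Proof.* Choose $f_k$ as in Claim 6 with $\|v-f_k\|_1\le2b^k$, and apply part 2 of Theorem 1. □

**Corollary 10.** *For $r<\infty$, the least error of a step function with $N$ freely placed bins is $\Theta(N^{-\beta})$.*

*Proof.* The bins $\mathcal P_N$ give error at most $\rho_N$. Conversely, every such step function is an $L^r$ limit of continuous piecewise affine functions with at most $2N$ kinks, so Claim 4 applies. □

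Since $\beta>1$ here, the bound of order $1/N$ in [WLLC20] does not extend to freely placed bins. For $p=0.6$ and $r=1$, the exponent is $\beta\approx1.015$ at $\gamma=1$ and $\beta\approx1.17$ at $\gamma=0.9$.

**Corollary 11.** *Let $E_Q(W,L)$ be the corresponding error, for networks with two inputs, in approximating the optimal action-value function $Q(s,u)=b\,v(s-u)+a\,v(s+u)$ on its triangular domain. Then $E_Q(W,L)\ge cE(W,L)$ and $E_Q(2W,L)\le CE(W,L)$. In particular, part 3 of Theorem 1 holds for $E_Q$.*

*Proof.* For the upper bound, run two networks side by side. For the lower bound, fix $s-u\in[0,1/2]$ and put $s+u=(1+y)/2$. On this segment $Q$ is a constant plus $ab\,v(y)$, and a network restricts to a network in $y$ of the same width and depth. Integrate over $s-u$. □

## 2 Lipschitz Approximation for the Gambler's Problem

The argument about networks in [WLLC20] goes through their Lipschitz constants. It gives the $L^1$ lower bound

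$$\frac{a^2(1-\gamma)^2}{4(1-b)\Lambda}$$

for $\Lambda$-Lipschitz functions, which vanishes in the undiscounted problem. We find the exact leading constant for $\gamma<1$ and the exact order for $\gamma=1$. Let $F(\Lambda)$ be the infimum of $\|v-f\|_r^r$ over $\Lambda$-Lipschitz functions $f$.

**Theorem 12.** *Let $1\le r<\infty$. If $\gamma<1$, then*

$$\lim_{\Lambda\to\infty}\Lambda F(\Lambda)=\frac{H^{r+1}}{2^r(r+1)(1-a^{r+1}-b^{r+1})},\qquad H=\frac{a(1-\gamma)}{1-b}.$$

*If $\gamma=1$, then $F(\Lambda)=\Theta(\Lambda^{-1-\theta})$ as $\Lambda\to\infty$, where $\theta$ is the positive root of $a^{r+1}(2a)^\theta+b^{r+1}(2b)^\theta=1$.*

*Proof.* **Case $\gamma<1$.** By (1), $v(1^-)=a/(1-b)$, and the jump of $v$ at $1/2$ is $H$. By (2), the jump at the midpoint of $I_\omega$ is $Hm_\omega$. These jumps add up to $H/(1-\gamma)=v(1^-)$, so on $[0,1)$ the function $v$ is the sum of its jumps.

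Consider a jump of size $h$ at $x$. The errors of a $\Lambda$-Lipschitz function at $x-t$ and $x+t$ add up to at least $h-2\Lambda t$. Thus the window $|t|\le h/(2\Lambda)$ contributes at least

$$\int_0^{h/(2\Lambda)}2\left(\frac{h-2\Lambda t}{2}\right)^r dt=\frac{h^{r+1}}{2^r(r+1)\Lambda}.\tag{4}$$

Any finite set of jumps has disjoint windows for large $\Lambda$. Since $\sum_\omega m_\omega^{r+1}=1/(1-a^{r+1}-b^{r+1})$, the lower bound follows.

For the upper bound, fix $0<\eta<1$. Split $v$ into finitely many jumps and a nondecreasing remainder of total variation $\mu$. Replace each of the finitely many jumps by a centered ramp of slope $(1-\eta)\Lambda$. For large $\Lambda$ the ramps are disjoint, and each attains (4) with $(1-\eta)\Lambda$ in place of $\Lambda$.

Extend the remainder by constants and average it over windows of length $\mu/(\eta\Lambda)$. The average is $\eta\Lambda$-Lipschitz. Its uniform error is at most $\mu$ and its $L^1$ error is at most $\mu^2/(\eta\Lambda)$. So the $r$-th power of its $L^r$ error is at most $\mu^{r+1}/(\eta\Lambda)$. Add the two approximations and use the triangle inequality. Then let $\Lambda\to\infty$, $\mu\to0$ and $\eta\to0$, in this order.

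**Case $\gamma=1$.** The function $\psi(t)=a^{r+1}(2a)^t+b^{r+1}(2b)^t$ is convex, with $\psi(0)<1$ and $\psi(t)\to\infty$ as $t\to\infty$. So $\theta$ is well defined and $\psi'(\theta)>0$.

Let $s_\omega=m_\omega/\ell_\omega$ be the mean slope of $v$ on $I_\omega$. For $T>1$, let $\mathcal S(T)$ consist of the maximal cells with $s_\omega\ge T$. These cells satisfy $T\le s_\omega<2bT$.

Draw independent digits with probabilities $a^{r+1}(2a)^\theta$ and $b^{r+1}(2b)^\theta$. A prefix $\omega$ then has probability $m_\omega^{r+1}s_\omega^\theta$. The logarithm of the slope is a random walk with drift $\psi'(\theta)>0$, so almost every digit sequence has a prefix in $\mathcal S(T)$. Consequently

$$\sum_{\omega\in\mathcal S(T)}m_\omega^r\ell_\omega=\sum_{\omega\in\mathcal S(T)}\big(m_\omega^{r+1}s_\omega^\theta\big)\,s_\omega^{-1-\theta}=\Theta(T^{-1-\theta}).\tag{5}$$

Let $\delta>0$ be the $L^1$ distance from $v$ to the constants. On a cell of $\mathcal S(2\Lambda/\delta)$, a $\Lambda$-Lipschitz function varies by at most $\delta m_\omega/2$. By (2), its $L^r$ error there is at least $(\delta/2)m_\omega\ell_\omega^{1/r}$. Now (5) gives the lower bound.

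For the upper bound, let $\Lambda>4$ and take

$$f(x)=\min_{0\le y\le1}\big(v(y)+\Lambda|x-y|\big).$$

This function is $\Lambda$-Lipschitz and satisfies $f\le v$. If $f(x)<v(x)$, a minimizer $y$ satisfies $y<x$, $v(x)-v(y)>\Lambda(x-y)$ and $v(x)-f(x)\le v(x)-v(y)$.

Cover $[y,x]$ by at most two adjacent closed cells of a common length in $[x-y,2(x-y))$. One of them has mass at least $(v(x)-v(y))/2$, and hence slope greater than $\Lambda/4$. It lies in some cell $\omega\in\mathcal S(\Lambda/4)$. Then $x$ is within $\ell_\omega$ of $I_\omega$, and $v(x)-f(x)\le2m_\omega$. Therefore

$$\|v-f\|_r^r\le\sum_{\omega\in\mathcal S(\Lambda/4)}3\ell_\omega(2m_\omega)^r,$$

and (5) completes the proof. □

For $r=1$ and $\gamma<1$, the constant of [WLLC20] can thus be improved asymptotically by the factor $1/((1-b)(1-a^2-b^2))$, and by no more. In the textbook setting $p=0.6$, $\gamma=1$, the $L^1$ error has order $\Lambda^{-1-\theta}$ with $\theta\approx5.33$.
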